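# Limits of Embarrassingly Parallel Tree Search with Sampled Actions and Continuous Observations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When observations are continuous, independent workers never generate the same observation node. Each subtree below the shared part of a search is therefore explored by one worker alone. This paper determines the worst-case cost of that restriction for black-box planning at fixed depth $d$, with bounded rewards and with actions sampled under the regularity hypothesis of progressive widening with exponent $p$. Suppose the last $h$ decisions, $1\le h<d$, lie in private subtrees of at most $n$ simulator calls each. Let $\varepsilon$ be small and $K=\varepsilon^{-(ph+2)}$. If $n$ exceeds a large multiple of $\sqrt K$, estimating the optimal value within $\varepsilon$ takes $\varepsilon^{-(pd+2)}\exp(\Theta(K/n))$ calls, up to constant factors. If $n$ is below a small multiple of $\sqrt K$, no number of calls suffices. The lower bounds allow arbitrary adaptivity and aggregation. For trees that share only their root actions, it follows that the gain from more workers is first nearly linear, then logarithmic, and finally saturates.

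## 1. INTRODUCTION

Monte Carlo Tree Search (MCTS) is attractive for sensor tasking because it needs only a simulator and appears easy to distribute. Fedeler, Holzinger and Whitacre [1] give two general arguments in its favor. First, extending Auger et al. [2], they derive polynomial error rates for Partially Observable Markov Decision Processes (POMDPs) under a regularity hypothesis on sampled actions. Their exponent falls by a factor of at least five per decision [1, Eqs. 18 and 32]. Second, they measure nearly linear throughput for threads on a shared tree and propose embarrassingly parallel, distributed versions. We ask how much accuracy any such version can deliver under the same hypothesis.

Guarantees for planning in large or continuous spaces [3–6] concern a single tree. Multilevel Monte Carlo [7] avoids paying a factor $\varepsilon^{-2}$ for every nested expectation [8, 9], but it does so by making a few subtrees very large. Parallel MCTS has been studied experimentally [10, 11] and through the regret of selection rules [12].

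The closest lower bounds concern a single level. For $k$ coins tossed $n$ times each, the distribution of biases can be learned to Wasserstein error $1/\sqrt{n\log k}$ in a range of large $k$, and never below order $1/n$ [13, 14]. The OR of $m$ bits has approximate degree of order $\sqrt m$ [15], and approximations of degree $n$ need coefficient weight $\exp(\tilde\Theta(m/n))$ [16, 17].

Our contribution is to show that these two obstructions multiply through all private levels of a planning tree, against adaptive search, and to give a matching algorithm. The resulting error floor is of order $n^{-2/(ph+2)}$. The unrestricted cost $\varepsilon^{-(pd+2)}$ is what multilevel methods would suggest. The dependence on $n$ is, to our knowledge, new.

Several techniques are borrowed. The lower bound uses moment matching as in [15, 18], composition of dual polynomials [19], the nesting of high- and low-degree ORs from [16], and a coupling in the style of [20]. Section 3.4 is related to the dilation argument of [21]. The upper bound imitates quantum amplitude estimation [22] and quantum search with noisy tests [23], using classical samples with signed weights.

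Section 2 describes the search model. Section 3 states and proves the main theorem. Section 4 derives its consequences for parallel scaling.

## 2. DECISION PROCESSES AND DISTRIBUTED TREE SEARCH

### 2.1 POMDPs as Trees

A planning problem alternates between observation nodes $z$, which are histories ending in an observation, and action nodes $w$. An observation node has *height* $j$ if $j$ decisions remain. Its action children also have height $j$, and their children have height $j-1$. The root has height $d$.

Each $z$ has a sampling distribution over actions. Each $w$ has a distribution over pairs $(r,z')$, with reward $r\in[0,1]$. Values are zero at height zero, and otherwise

$$Q(w)=E[r+V(z')\mid w],\qquad V(z)=\operatorname*{ess\,sup}_{w\sim z}Q(w). \tag{1}$$

A fixed positive discount factor would change only constants below.

### 2.2 Tree Search with Private Subtrees

1. **Calls.** A call at $z$ draws a new action child. A call at $w$ draws a reward and a new observation child. Draws are independent given the node.

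2. **Searches.** A search adaptively makes calls at nodes it has already generated and returns an estimate of the root value. It sees all actions, observations and rewards, but does not know their laws. The algorithm of [1] is such a search, with $O(d)$ calls per iteration.

3. **Blocks.** A block is an observation node of height $h$ together with its descendants. If the nodes above the blocks are shared and each block belongs to one worker, a budget of $n$ calls per worker limits every block to $n$ calls.

## 3. MODEL AND METHODOLOGY

We begin with three definitions, the first from [1, 2].

**Definition: Regularity Hypothesis.** There are $p,\theta>0$ such that, at every observation node of positive height and for every $\Delta>0$,

$$\Pr_{w\sim z}\big(Q(w)\ge V(z)-\Delta\big)\ge\min(1,\theta\Delta^p). \tag{2}$$

**Definition: Locality.** A search is $n$-local if it never makes more than $n$ calls in any one block. Its use of information across blocks is unrestricted.

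**Definition: Cost.** $N^*(\varepsilon,n)$ is the least $N$ for which some $n$-local search, making at most $N$ calls, estimates the root value within $\varepsilon$ with probability at least $2/3$ on every problem satisfying (2).

**Theorem.** *Fix integers $1\le h<d$ and reals $p,\theta>0$. There are $c,C,\varepsilon_0>0$, depending only on these, such that the following hold for $0<\varepsilon<\varepsilon_0$, $n\ge1$ and $K=\varepsilon^{-(ph+2)}$.*

*(a) $N^*(\varepsilon,n)\ge c\,\varepsilon^{-(pd+2)}e^{cK/n}$.*

*(b) If $n\le c\sqrt K$, then $N^*(\varepsilon,n)=\infty$.*

*(c) If $n\ge C\sqrt K$, then $N^*(\varepsilon,n)\le C\,\varepsilon^{-(pd+2)}e^{CK/n}$.*

Sections 3.1–3.4 give the lower bounds, Sections 3.5–3.7 build the algorithm, and Section 3.8 concludes. Constants $c,C$ may change between lines. We use four classical facts [24, 25].

- **F1 (the Markovs, Chebyshev).** If $\deg P\le m$ and $|P|\le1$ on $[-1,1]$, then $|P'|\le m^2$ there, $|P^{(j)}(0)|\le m^j$, and $|P(\pm\cosh t)|\le e^{mt}$ for $t\ge0$.
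- **F2 (Bernstein).** If a polynomial is bounded by $M$ on the ellipse $\{\cos(\phi+\mathrm it):\phi\in\mathbb R\}$, its degree-$m$ Chebyshev truncation has error at most $2Me^{-mt}/t$ on $[-1,1]$.
- **F3 (Jackson).** For each $m\ge1$ there is an even trigonometric polynomial $\Phi\ge0$ of degree $O(m)$ with $\int_{-\pi}^{\pi}\Phi=1$ and $\int_{-\pi}^{\pi}|t|\Phi(t)\,dt\le1/(2m)$.
- **F4 (Hahn–Banach).** If $|P(x_0)|\le A\max_I|P|$ on a linear space of polynomials, with $I$ a compact interval, then $P(x_0)=\int P\,d\sigma$ on that space for a signed measure $\sigma$ on $I$ of total variation $\|\sigma\|\le A$.

### 3.1 Actions and Observations Can Be Made Uninformative

Our hard problems attach hidden variables to each node, drawn from a law that depends on the parent's variables. We first show that the search may be assumed to see only rewards.

Let each action and observation be a uniform label $a\in[0,1)$, and let the state be the sequence of labels. Divide $[0,1)$ into $M$ equal cells, and assign a shift to every sequence of at most $2d$ cells. Generate a child's variables and reward from the seed $Ma+\zeta\bmod1$, where $\zeta$ is the shift of its cell sequence. For every choice of shifts the seeds are uniform. We thus obtain a problem whose nodes are histories, with the intended values and regularity.

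Now choose the shifts independently and uniformly. The run can be coupled to one with labels independent of seeds until two siblings fall in the same cell, which has probability at most $N^2/M$. A successful search therefore yields a search that invents its own labels, sees only rewards, and succeeds with probability at least $2/3-N^2/M$. Let $M\to\infty$.

We regard the tree as drawn in advance, with the $t$-th call at a node returning its $t$-th child. If two root values differ by more than $2\varepsilon$, a successful search distinguishes the two problems with advantage at least $1/3$.

### 3.2 Construction of the Hard Problems

Write $[x]$ for the unit mass at $x$. For each integer $m\ge1$ there are probability measures $\mu_0^m,\mu_1^m$ on $\{0\}\cup[1/(4m^2),1]$ that have equal moments of all orders below $m$ and satisfy

$$\mu_0^m\{0\}\ge\tfrac12,\qquad\mu_1^m\{0\}=0. \tag{3}$$

For $m=1$, take $[0]$ and $[1]$. In general, F1 gives $|P(0)|\le2\max_{[1/(4m^2),1]}|P|$ when $\deg P<m$. Take $\sigma$ from F4 and normalize $[0]+\sigma^-$ and $\sigma^+$.

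Fix $0<U\le1/16$ with $\theta(3U)^p\le1/4$, and set

$$\delta=2^{d+3}\varepsilon,\qquad\rho=4\theta(2\delta)^p,\qquad D=\lfloor(4\rho)^{-1/2}\rfloor .$$

Assume $\varepsilon$ is small enough that $D\ge2$ and $\delta\le U/4$. Choose integers $1\le D_j\le D$, with $D_j=1$ for $j>h$, and let $\beta_j=4\rho D_j^2\le1$. Every node has a *type* in $\{0,1\}$, assigned as follows.

- An observation node of height $j\ge1$ and type $b$ draws $x\sim\mu_b^{D_j}$ when it is created.
- Each of its actions independently draws a *bit*, equal to 1 with probability $x$, and a *mark*, present with probability $\beta_j$. It has type 1 exactly when it is marked and its bit is 1.
- An action of height at least 2 pays zero and passes its type to its children.
- An action of height 1 draws a uniform sign $s$ once. It pays Bernoulli rewards with mean $1/2+su$ if its type is 1, and $1/2$ otherwise.

In the *plain* version, $u=\delta$. In the *guarded* version, $u\in[\delta,U]$, and each action of height 1 is independently a *guard* with probability $1/2$. A guard has mean $1/2-\delta+su$ regardless of type. Guards preserve regularity when $u$ is large.

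**Values.** Let $v=1/2+u$, $g_1=\delta$ and $g_{j+1}=g_j\,\mu_0^{D_j}\{0\}$. By induction, an observation node of height $j$ has value $v$ if $x>0$ and $v-g_j$ if $x=0$. Averaged over $x$, its value is $v$ for type 1 and $v-g_{j+1}$ for type 0. By (3),

$$8\varepsilon\le g_j\le\delta\qquad(j\le d+1). \tag{4}$$

**Regularity.** At every observation node, optimal actions have probability at least $\rho/4=\theta(2\delta)^p$. This proves (2) for $\Delta\le2\delta$. Larger gaps occur only at height 1 in the guarded version. There all gaps are at most $3U$, and guards with $s=1$ are $\delta$-optimal and have probability $1/4\ge\theta(3U)^p$. Hence (2) holds throughout.

**Indistinguishability.** For $i\le j$ we have the following.

> (I) Fix fewer than $D_i\cdots D_j$ actions of height $i$ below an observation node of height $j$. The joint law of their bits does not depend on that node's type.

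For $j=i$, their law given $x$ is a polynomial of degree below $D_i$, so the matching moments apply. For $j>i$, the law given $x$ is a product over action children. By induction, a child with fewer than $D_i\cdots D_{j-1}$ selected descendants contributes a factor independent of its type. Fewer than $D_j$ children remain, and each contributes a factor affine in $x$. The matching moments apply again.

### 3.3 Lower Bound for Large Blocks

Use the plain version. Choose $i\le h$, and set $D_j=1$ for $j<i$ and $D_j=D$ for $i<j\le h$. By varying $i$ and $D_i$, the product $R=D_1\cdots D_h$ can be placed in $[y/2,y]$ for any $y\in[1,D^h]$. Call an action of height $i$, with its descendants, a *unit*.

Let problem $b$ have a root of type $b$. Since $D_d=1$, the root values differ by $g_d>2\varepsilon$. Call a block *live* if all $d-h$ actions above it are marked. In problem 1 the blocks of type 1 are exactly the live ones. In problem 0 all blocks have type 0.

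**Coupling the rewards.** Let $P_1$ be the law of the rewards of a type 1 action of height 1, averaged over its sign. The arithmetic–geometric mean inequality gives, for every $y\in\{0,1\}^m$,

$$P_1(y)\ge(1-\kappa)^m2^{-m},\qquad\kappa=1-\sqrt{1-4\delta^2}\le4\delta^2. \tag{5}$$

Give each action of height 1 a sequence of fair bits and an independent sequence of *alarms*, each sounding with probability $\kappa$. A type 0 action outputs the fair bits. A type 1 action outputs them before its first alarm. From that alarm on, it extends a prefix $y$ of length $m$ by $y'\in\{0,1\}$ with probability proportional to

$$P_1(yy')-(1-\kappa)^{m+1}2^{-m-1}.$$

These two numbers are nonnegative by (5). Inductively, their sum is the probability of prefix $y$ with an alarm by step $m+1$. The resulting law is therefore $P_1$.

A call at an action of height 1 is a *hit* if its alarm sounds, all actions on its path within its unit are marked, and the unit has had no earlier hit. Before its hit, a unit shows only fair bits. The run can thus be generated by reading the bit of a unit's top action only when that unit is hit.

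**Probability of a hit.** Condition on the past, including which calls were hits, and consider a unit not yet hit. Its observed rewards are fair bits independent of its marks and alarms. These marks and alarms therefore have their product law, conditioned on the decreasing event that no earlier call in the unit was a hit. The event that the next call has a marked path and a sounding alarm is increasing.

By Harris's inequality [26], an increasing and a decreasing event are nonpositively correlated under a product measure. Since $\beta_j\ge1/4$ for $i<j\le h$, the conditional probability of a hit is at most

$$\kappa\prod_{j\le i}\beta_j\le4\delta^2(16\rho)^hR^2=:\eta=C_1R^2/K. \tag{6}$$

**Counting.** Call a block *broken* once it has $R$ hits. Condition on the search's randomness, the marks above the blocks, and the marks and reward randomness in all units. By (I), any sequence of reads with fewer than $R$ bits from each live block has the same probability in both problems. The advantage is thus at most the probability, in problem 0, that a live block is broken.

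In problem 0, the marks above the blocks are independent of the run, and each block is live with probability $(4\rho)^{d-h}$. The first hit of a broken block occurs at one of $N$ times. Its next $R-1$ hits occupy one of at most $\binom n{R-1}$ sets of positions among the later calls in that block. Successive conditioning and (6) give

$$\frac13\le(4\rho)^{d-h}N\eta\,\frac{(n\eta)^{R-1}}{(R-1)!}.$$

If $R=1$ or $R\le K/(e^3C_1n)$, the last fraction is at most $e^{-3(R-1)}R^R/R!\le e^{3-2R}$. Then $N\ge c\,\varepsilon^{-(pd+2)}e^{2R}/R^2$. Taking the largest such $R$ available,

$$N\ge c\,\varepsilon^{-(pd+2)}\exp\big(c\min\{K/n,\,D^h\}\big). \tag{7}$$

### 3.4 Lower Bound for Small Blocks

To pass the limit $D^h$ in (7), each block will draw its own value of $u$. Use the guarded version with $D_j=D$ for all $j\le h$, and let

$$R=D^h,\qquad B=\lfloor UR/(8\delta)\rfloor\asymp\sqrt K .$$

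Fix a deterministic strategy that makes at most $n$ calls in one block and then accepts or rejects. Let $H(u)$ be its acceptance probability for type 1 minus that for type 0.

**Properties of $H$.** Given the bits $b_w$ at height 1, a transcript has probability $\prod_w\big(A_w(u)+b_wA'_w(u)\big)$, where marks, guards and signs have been averaged out. Both $A_w$ and $A'_w$ are even polynomials, and $A'_w(0)=0$. By (I), terms involving fewer than $R$ bits cancel between the types. Hence

$$H(u)=u^{2R}G(u),\qquad G\text{ even},\quad\deg G\le n. \tag{8}$$

For complex $|u|\le1/8$, every Bernoulli mean $\omega$ has real part in $[1/4,3/4]$, so $|\omega|+|1-\omega|\le1+4(\operatorname{Im}u)^2$. Fixing all hidden variables and summing absolute values along the strategy's decision tree gives

$$|H(u)|\le2\exp\big(4n(\operatorname{Im}u)^2\big). \tag{9}$$

**The law of $u$.** Let $P$ be even, of degree at most $2B$, and bounded by 1 on $[2\delta,U]$. View it as a polynomial in $u^2$ and map $[4\delta^2,U^2]$ onto $[-1,1]$. The image of $\delta^2$ has modulus at most $1+8\delta^2/U^2\le\cosh(4\delta/U)$. By F1, $|P(\delta)|\le e^{4B\delta/U}\le e^{R/2}$.

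F4 now supplies a signed measure $\sigma$ on $[2\delta,U]$, with $\|\sigma\|\le e^{R/2}$, that reproduces $P(\delta)$ for all even $P$ of degree at most $2B$. Put

$$\xi=[\delta]-(\delta/u)^{2R}\sigma .$$

The second term has variation at most $4^{-R}e^{R/2}\le1/2$. So $\xi$ has total mass at least $1/2$, and $1\le\|\xi\|\le3/2$.

A block of *class* $a\in\{0,1\}$ draws $u$ from $|\xi|/\|\xi\|$. It takes type $a$ on the positive part of $\xi$ and type $1-a$ on the negative part. In problem $a$ all blocks have class $a$, and the nodes above them carry no variables and pay zero. Both problems are regular. By (4), their root values differ by at least $g_{h+1}/3>2\varepsilon$.

**Advantage in one block.** The strategy distinguishes the two classes with advantage at most

$$\Big|\int H\,d\xi\Big|=\delta^{2R}\Big|G(\delta)-\int G\,d\sigma\Big|. \tag{10}$$

If $n\le2B$, this is zero by (8).

Suppose instead that $2B<n\le UB/(2\delta)$. Set $t=B/n$, so that $t<1/2$ and $Ut\ge2\delta$. On the ellipse $u=U\cos(\phi+\mathrm it)$ we have $2\delta\le|u|\le1/8$ and $|\operatorname{Im}u|\le t/8$. There (9) gives $|G|\le2e^{nt^2}(2\delta)^{-2R}$. By F2, an even polynomial of degree at most $2B$ approximates $G$ on $[-U,U]$ within

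$$\frac4t\,e^{nt^2-2Bt}(2\delta)^{-2R}\le4n\,e^{-B^2/n}(2\delta)^{-2R}.$$

That polynomial contributes zero to (10). Since $4^{-R}(1+\|\sigma\|)\le1$, the advantage is at most $4ne^{-B^2/n}$.

**Many blocks.** A search creates at most $N$ blocks. Change their classes one at a time, in order of creation. With all other randomness fixed, the search is a deterministic strategy within the block being changed. Summing the advantages gives

$$N^*=\infty\ \text{ if }n\le2B,\qquad N^*\ge\frac{e^{B^2/n}}{12n}\ \text{ if }2B<n\le\frac{UB}{2\delta}. \tag{11}$$

### 3.5 Sampling with Signed Weights

We turn to the algorithm. A *weighted procedure* returns an output $X$ and a real weight $W$ such that $A\mapsto E[W\mathbf 1_{X\in A}]$ is a probability measure. We call this its *nominal law*. Fix $\lambda\in[1,\infty]$.

**Definition: Size.** A weighted procedure has size $S\ge1$ if, on every input, it makes at most $S\min(S,\lambda)$ calls and satisfies $EW^2\le e^{S/\lambda}$, with $W\equiv1$ when $S\le\lambda$.

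A procedure of size $S$ also has every larger size, and a single call has size 1. Suppose procedures of prescribed sizes are run in sequence, with inputs chosen from earlier outputs and with weights multiplied. By conditioning, their nominal laws compose as ordinary laws do, and their sizes add. Accuracy guarantees through Section 3.7 refer to nominal laws, and no constant depends on $\lambda$.

> (M) If a procedure of size $S$ has output $Y\in[0,1]$ with nominal mean $\mu$, then for each integer $m\ge1$ some procedure of size $CmS$ estimates $\mu$ with mean absolute error at most $1/m$.

If $mS\le\lambda$, average $m^2$ runs. Otherwise take $\Phi$ from F3 and an integer $\nu\asymp m$ bounding its degree. For $s=\cos\phi$, define

$$f_s(\psi)=\tfrac12\big(\Phi(\psi-\phi)+\Phi(\psi+\phi)\big).$$

This is a probability density in $\psi\in[-\pi,\pi]$ for every $s\in[-1,1]$, and a polynomial of degree at most $\nu$ in $s$. Under $f_{\mu/2}$, the estimate $2\cos\psi$ has the required error. It remains to realize this nominal law.

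Make $M=\lceil\nu\max(1,\lambda/S)\rceil$ independent runs $(Y_i,W_i)$, and draw signs $Z_i$ with conditional means $Y_i/2$. Form $\hat f$ from $f_s$ by replacing each $s^j$ with the average of all products of $j$ distinct $Z_i$. Draw $\psi$ with density $|\hat f|/\|\hat f\|_1$ and assign the weight

$$W=\operatorname{sign}(\hat f(\psi))\,\|\hat f\|_1\prod_iW_i .$$

Since $\hat f$ is affine in each $Z_i$, the nominal density is $f_{\mu/2}$.

To bound $EW^2$, tilt each run by $W_i^2/EW_i^2$. The $Z_i$ remain independent, with a common mean $s_0\in[0,1/2]$. Let $\Pi_j$ be the average of the products of $j$ distinct factors $Z_i-s_0$. A symmetric multi-affine polynomial is determined by its diagonal, so

$$\hat f=\sum_{j\le\nu}\frac{\partial_s^jf_{s_0}}{j!}\,\Pi_j .$$

Under the tilted law, orthogonality gives $E\Pi_j^2\le\binom Mj^{-1}\le e^jj!/M^j$. Applying F1 on $[s_0-\frac12,s_0+\frac12]$ to $\int\chi f_s$, for arbitrary $|\chi|\le1$, gives $\|\partial_s^jf_{s_0}\|_1\le(2\nu)^j$. Minkowski's inequality and Cauchy–Schwarz now yield

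$$\big(E_{\rm tilt}\|\hat f\|_1^2\big)^{1/2}\le\sum_j\frac{(2\nu\sqrt{e/M})^j}{\sqrt{j!}}\le\sqrt2\,e^{4e\nu^2/M}. \tag{12}$$

Either the $W_i$ equal 1 or $M=\nu$, so $\log\prod_iEW_i^2\le\nu S/\lambda$. Also $\nu^2/M\le\nu S/\lambda$ and $1<mS/\lambda$. Hence $\log EW^2\le CmS/\lambda$. The number of calls is at most $2\nu S\lambda$, which proves (M).

### 3.6 Tests at Observation Nodes

A *$\Delta$-test* takes a node and a threshold $t$. It accepts with probability at least $2/3$ if the node's value is at least $t+\Delta$, and with probability at most $1/3$ if the value is at most $t$. We consider $0<\Delta\le d$. Majority voting reduces the error to $\alpha$ at a factor $O(\log(1/\alpha))$ in size.

> (O) If actions of height $j$ have a $\Delta$-test of size $S$, then observation nodes of height $j$ have a $2\Delta$-test of size $CS\Delta^{-p/2}$.

**Amplification.** Suppose a procedure returns an action with probability $a$ and otherwise fails. The *nine-run rule* runs it nine times and returns the first action found. This multiplies the subprobability law of the returned action by $(1-(1-a)^9)/a\ge9(1-4a)$.

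The *three-run rule* runs it three times, with success indicators $I_1,I_2,I_3$, and sets $F=I_1(3-4I_2)(3-4I_3)$. On a fair coin toss, it either returns the first output with extra weight $2F$ or fails with extra weight $2(1-F)$. This multiplies the law of the returned action by $(3-4a)^2\ge9(1-4a)$. The nominal law is valid because $0\le a(3-4a)^2\le1$ on $[0,1]$. The squared extra weight is at most $18^2<e^6$.

**Recursion.** Let *filter $l$* apply the action test with error $4^{-l}/1000$ and discard a rejected action. Choose $S'=CS$ so that filter $l$, together with one call, has size $2^lS'$. Put $S_l=3^lS'$.

Procedure $A_0$ samples an action and applies filter 0. Procedure $A_l$ amplifies $A_{l-1}$ and applies filter $l$. It uses the nine-run rule if $S_l\le\lambda$, and the three-run rule otherwise.

Let $n_l$ and $L_l$ be the worst-case number of calls and the worst-case $\log EW^2$ of $A_l$, both zero for $l=-1$. While $S_l\le\lambda$, there are no weights and $n_l\le9n_{l-1}+4^lS'^2$, so $n_l\le2S_l^2$. From the first index $l_1$ with $S_{l_1}>\lambda$,

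$$n_l\le3n_{l-1}+2^lS'\lambda,\qquad L_l\le3L_{l-1}+6+2^lS'/\lambda .$$

Summing gives $n_l\le5S_l\lambda$ and $L_l\le9\cdot3^{l-l_1}+3S_l/\lambda\le12S_l/\lambda$. Thus $A_l$ has size $12S_l$.

**The test.** Let $\pi_\Delta=\min(1,\theta\Delta^p)$, let $J$ be least with $9^J\pi_\Delta>2$, and put $m_l=2^{\min(l,J-l)}$. Run $A_l$ exactly $128m_l$ times for each $0\le l\le J$, and accept if any run returns an action. The total size is at most $C\sum_l2^{J-l}3^lS\le CS\Delta^{-p/2}$.

If $V\le t$, the final filters bound the acceptance probability by $\sum_l128\cdot2^l4^{-l}/1000<1/3$.

If $V\ge t+2\Delta$, actions with $Q\ge t+\Delta$ have probability at least $\pi_\Delta$. Suppose every $A_l$ returned an action with probability below $1/(64m_l)$. Then $A_J$ would return such a good action with probability at least

$$9^J\pi_\Delta\prod_{l=0}^J\Big(1-\frac1{16m_l}\Big)\Big(1-\frac{4^{-l}}{1000}\Big)\ge\frac{9^J\pi_\Delta}2>1,$$

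which is impossible. Some $A_l$ therefore succeeds with probability at least $1/(64m_l)$, and the test accepts with probability at least $1-e^{-2}>2/3$. This proves (O).

### 3.7 Tests at Action Nodes

> (A) Fix $a>1$. If observation nodes of height $j$ have $\Delta'$-tests of size $\Lambda\Delta'^{-a}$ for all $\Delta'\in[\Delta/72,d]$, then actions of height $j+1$ have a $\Delta$-test of size $C\Lambda\Delta^{-a}$. Its calls and weight do not depend on the threshold.

**Estimating one child.** Put $\ell_l=d(2/3)^l$ and $X_0=0$, and let $J$ be least with $\ell_J\le\Delta/24$. At stage $l=1,\dots,J$, apply an $(\ell_l/2)$-test with threshold $X_{l-1}+\ell_l/2$ and error $2^{l-J}/8$. Set $X_l=X_{l-1}+\ell_l/2$ on acceptance, and $X_l=X_{l-1}$ otherwise.

Until an error occurs, $V\in[X_l,X_l+\ell_l]$. A first error at stage $l$ leaves $|X_J-V|\le\ell_{l-1}$. Therefore

$$E|X_J-V|\le\ell_J+\sum_{l\le J}2^{l-J}\ell_{l-1}/8\le2\ell_J. \tag{13}$$

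The first $l$ stages together have size $C\Lambda(J-l+1)\ell_l^{-a}$.

**Averaging over children.** Let $P_l$ be the probability that stage $l$ accepts on a fresh child of $w$. By (13),

$$\Big|Q(w)-Er-\sum_{l\le J}\frac{\ell_l}2P_l\Big|\le2\ell_J .$$

Estimate $Er$ by (M) with $m=\lceil1/\ell_J\rceil$. Estimate each $P_l$ by (M) with $m=\lceil(J-l+1)^2\ell_l/\ell_J\rceil$, running only the first $l$ stages on each child. The resulting estimate of $Q(w)$ has mean absolute error at most $4\ell_J\le\Delta/6$. By Markov's inequality, comparing it with $t+\Delta/2$ gives a $\Delta$-test. Its size is at most

$$C\Lambda\ell_J^{-a}\sum_{i\ge0}(i+1)^3(2/3)^{i(a-1)}\le C\Lambda\Delta^{-a}.$$

This proves (A).

### 3.8 Proof Conclusion

Part (b) is the first half of (11), since $B\asymp\sqrt K$.

For part (a), suppose first that $n>UB/(2\delta)$. Then $K/n\le CD^h$, and (7) suffices. Otherwise $n\le CK$ and $B^2/n\ge c\,\varepsilon^{-ph/2}$. For small $\varepsilon$ this gives $e^{B^2/(2n)}\ge12n\,\varepsilon^{-(pd+2)}$, and (11) suffices.

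For part (c), (M) gives actions of height 1 a $\Delta$-test of size $C/\Delta$. Alternating (O) and (A) gives actions of height $h+1$ a $\Delta$-test of size $S_\Delta=C\Delta^{-1-ph/2}$. Only gaps $\Delta\ge c\varepsilon$ will be needed, and for these $S_\Delta\le S:=C\sqrt K$.

For $n\ge S$, choose $\lambda=n/S$. One run of this test then satisfies

$$\text{calls}\le\min(S_\Delta^2,n),\qquad EW^2\le e^{S^2/n}. \tag{14}$$

Each run creates its own blocks and no other run visits them, so locality holds.

Average $W\mathbf 1_{\rm accept}$ over $\lceil108e^{S^2/n}\rceil$ independent runs and compare the result with $1/2$. By Chebyshev's inequality, the average is within $1/6$ of its mean with probability at least $2/3$. This is an ordinary, unweighted $\Delta$-test. Measured with $\lambda=\infty$, its size is $Ce^{S^2/(2n)}\Delta^{-1-ph/2}$.

Continue with (O) and (A) up to the root, now with $\lambda=\infty$. At the root apply (13), with $J$ least such that $\ell_J\le\varepsilon/6$. The estimate is within $\varepsilon$ with probability at least $2/3$. Its size is $Ce^{S^2/(2n)}\varepsilon^{-1-pd/2}$, and the number of calls is at most the square of this. ∎

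## 4. PARALLEL SCALING RESULTS

Consider an *ensemble* of $k$ workers at depth $d\ge2$. A list of at most $kn$ root actions is sampled and handed to them. Each worker makes at most $n$ calls, at these actions or at nodes it has generated itself, without communication. All transcripts are then pooled. Let $\mathcal E(k,n)$ be the infimum of the errors that an ensemble can guarantee with probability $2/3$ under (2), and put $q=p(d-1)+2$.

**Corollary.** *Fix $\alpha>p/q$. For large $n$, with constants depending only on $d,p,\theta,\alpha$:*

| Number of workers | Best worst-case error $\mathcal E(k,n)$ |
|---|---|
| $k\le n^{p/q}$ | $(kn)^{-1/(pd+2)}$, within a factor $O\big((\log n)^{1/(pd+2)}\big)$ |
| $n^\alpha\le k\le e^n$ | $\Theta\big((n\log k)^{-1/q}\big)$ |
| $k\ge e^n$ | $\Theta\big(n^{-2/q}\big)$ |

An ensemble is an $n$-local search with $h=d-1$, $K=\varepsilon^{-q}$ and $N\le2kn$. The first lower bound follows from (a). The other two follow from (a) and (b) by taking $K$ to be a large multiple of $n\min(n,\log k)$, since $n\le k^{1/\alpha}$.

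For the upper bounds, sample $C\varepsilon^{-p}$ root actions. One of them is $\varepsilon/3$-optimal with probability at least $5/6$. For each action, perform $O(\log(1/\varepsilon))$ copies of the unweighted $\varepsilon/3$-test of Section 3.8. By (A), the same runs serve every threshold on a grid of mesh $\varepsilon/3$ in $[0,d]$. With probability at least $5/6$, no majority vote errs. In that case the largest threshold accepted for any action, or zero if there is none, is within $\varepsilon$ of the root value.

These runs need no communication, and by (14) each makes at most $\min(CK,n)$ calls. For $n\ge C\sqrt K$ they can therefore be packed onto

$$\Big\lceil Cn^{-1}K^{1+p/q}\log(1/\varepsilon)\,e^{CK/n}\Big\rceil \tag{15}$$

workers. For the first row, take $\varepsilon$ to be a large multiple of $(\log n/(kn))^{1/(pd+2)}$, which gives $K\le n$. For the other rows, take $K=c'n\min(n,\log k)$. Then (15) is at most $k^{p/(q\alpha)+Cc'+o(1)}$, which is below $k$ for small $c'$. ∎

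For illustration, take $p=2$, as in the recursion of [1], and depth 15, as in its simulation. No search has a uniform convergence exponent above $1/32$. An ensemble attains this exponent for up to $n^{1/15}$ workers. Raising $k$ to any larger fixed power of $n$ improves the error only by logarithmic factors.

## 5. DISCUSSION

Parts (a) and (b) also hold when the search must recommend a sampled root action that is $\varepsilon$-optimal. In problem 1 of Section 3.3, such an action must be marked. In problem 0, the recommendation is marked with probability $4\rho\le1/4$, so the same coupling bound applies. In Section 3.4, give each root action an independent uniform class, inherited by its blocks. This problem is regular, and success requires an action of class 1. Replacing all blocks by class 0 reduces that probability to $1/2$, so (11) holds with $24n$ in place of $12n$.

The theorem also says how much of a tree must be shared. The unrestricted cost is retained, up to a constant factor, exactly when private subtrees of height $h$ may receive on the order of $\varepsilon^{-(ph+2)}$ calls or more. Sharing one more level reduces this requirement by a factor $\varepsilon^{-p}$. Threads on a common tree, as implemented in [1], are not subject to the locality restriction. Workers that regenerate the same nodes from common seeds also avoid it.

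These are worst-case results at fixed depth, over the class defined by bounded rewards and (2). The hard problems are not orbital tracking problems, and a planner that exploits known dynamics or Gaussian structure may do better. The algorithm establishes tightness, and its constants have not been tuned for practical use.

## 6. CONCLUSION

Under the regularity hypothesis, limiting private subtrees to $n$ calls multiplies the worst-case cost of fixed-depth, black-box tree search by $\exp(\Theta(K/n))$, up to constants, until accurate estimation becomes impossible at $n\asymp\sqrt K$. No widening schedule, selection rule or method of combining independent trees avoids this loss. A distributed planner can avoid it only by sharing deeper nodes or by using structure beyond regularity.
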